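\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\begin{document}

\title{Order-optimal uniform continuity bound for entanglement of formation
of states with bounded Schmidt number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Wilde's continuity bound for conditional entropy of classical--quantum
states, the dimension can be replaced by the largest rank of the conditional
states. This note determines how far his bound for entanglement of formation
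admits a similar improvement. Among states with Schmidt number at most $k$ and
smaller local dimension at most $d$, the largest change of entanglement of
formation within trace distance $\varepsilon$ is
$\min\{\ln k,\sqrt{\varepsilon\ln k\ln d}\}$ up to universal constant factors,
for all $2\leq k\leq d$ and $\varepsilon\in(0,1]$. If the dimension is
unrestricted, then the trivial bound $\ln k$ is attained for every such
$\varepsilon$, with one of the two states classical. In that case the trivial
bound is also optimal for entanglement cost and squashed entanglement.
\end{abstract}

Wilde proved in \cite[Corollary~2]{W20} that the entanglement of formation
$E_F$ satisfies
\begin{equation}
|E_F(\rho_{AB})-E_F(\sigma_{AB})|\leq\delta\ln(d-1)+h(\delta),
\label{eq:wilde}
\end{equation}
where $\frac12\Vert\rho_{AB}-\sigma_{AB}\Vert_1\leq\varepsilon\leq1$,
$d=\min\{d_A,d_B\}$, $\delta=\sqrt{\varepsilon(2-\varepsilon)}\leq1-1/d$, and
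$h$ is the binary entropy. (Throughout, entropies are in nats, and systems are
finite-dimensional unless stated otherwise.) He deduced \eqref{eq:wilde} from
his optimal bound for classical--quantum states within trace distance
$\varepsilon\leq1-1/d_B$:
\begin{equation}
|H(B|X)_\rho-H(B|X)_\sigma|\leq\varepsilon\ln(d_B-1)+h(\varepsilon).
\label{eq:cq}
\end{equation}
The dimension plays a limited role in \eqref{eq:cq}. If all conditional states
$\rho_B^x$ and $\sigma_B^x$ have rank at most $k\geq2$, then $d_B$ can be
replaced by $k$, wherever their supports lie. Indeed, passing to the ordered
eigenvalues of each block does not increase the trace distance, by Mirsky's
inequality, and the classical bound of Alhejji and Smith \cite{AS20} then
applies with $k$ letters.

For entanglement, the counterpart of this rank is the Schmidt number
\cite{TH00}, the least $k$ such that the state is a mixture of pure states of
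Schmidt rank at most $k$. Such a state has $E_F\leq\ln k$ in any dimension, and
so one may hope to replace $d$ by $k$ in \eqref{eq:wilde} as well. The
difficulty is that a decomposition attaining $E_F$ need not have small Schmidt
ranks.

The bound \eqref{eq:wilde} refines those of Nielsen \cite{N00} and Winter
\cite{Win16}. Using \cite[Theorem~1]{LKAT} in place of \eqref{eq:cq} improves
it to $O(\sqrt\varepsilon\ln d)$, and Holevo and Shirokov \cite{HS26a} gave a
two-qubit example in which $E_F$ changes at order $\sqrt\varepsilon$. Shirokov
\cite{Sh23} obtained one-sided bounds in terms of the rank of a marginal. An
estimate of $E_F$ near states of bounded Schmidt number, with an additive
constant and an error proportional to $\ln d$, appears in
\cite[Lemma~3]{Cost26}. For conditional entropy, Berta \emph{et al.}
\cite{BCKLZ} have settled the two questions raised in \cite{W20} and found the
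exact dependence on the Schmidt number.

This note finds that dependence for entanglement of formation, up to constant
factors. Let $\omega(\varepsilon,k,d)$ be the supremum of
$|E_F(\rho_{AB})-E_F(\sigma_{AB})|$ over pairs of states of Schmidt number at
most $k$ with $\min\{d_A,d_B\}\leq d$ and
$\frac12\Vert\rho_{AB}-\sigma_{AB}\Vert_1\leq\varepsilon$. It turns out that
$\ln d$ can be lowered to the geometric mean of $\ln k$ and $\ln d$, and no
further until the trivial bound takes over.

\begin{proposition}
\label{prop:main}There is a universal constant $c>0$ such that, for all
integers $2\leq k\leq d$ and all $\varepsilon\in(0,1]$,
\begin{equation}
cR\leq\omega(\varepsilon,k,d)\leq13R,\qquad
R:=\min\left\{\ln k,\sqrt{\varepsilon\ln k\ln d}\right\}.
\end{equation}
The lower bound holds even if both $d_A$ and $d_B$ are at most $d$.
\end{proposition}

All lower bounds below, apart from the case of bounded $d$, come from one
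family of states. We write a classical state as a mixture of maximally
entangled vectors of Schmidt rank $k$, and give Bob a faint coherent record of
which vector was prepared. A superposition of few of these vectors remains
almost maximally entangled, while in a superposition of many of them the record
itself carries entanglement. The use of unbiased bases for such a purpose is
borrowed from work on locking \cite{DHLST,CW05}.

Fix integers $k\geq2$ and $n\geq1$, and let $\zeta=e^{2\pi i/k}$. For
$y\in\mathbb Z_k^{2n}$ put $Q(y)=\sum_{l=1}^ny_ly_{n+l}$. For each of the
$N:=k^{2n+1}$ labels $j=(t,x)\in\mathbb Z_k\times\mathbb Z_k^{2n}$, define
\begin{align}
\ket{u_j}_{A_1}&:=k^{-n}\sum_y\zeta^{tQ(y)+x\cdot y}\ket y_{A_1},\\
\ket{\psi_j}&:=k^{-1/2}\sum_{m\in\mathbb Z_k}\zeta^{tm}
\ket m_{A_0}\ket{u_j}_{A_1}\ket m_{B_0}.
\end{align}
For fixed $t$ the $u_j$ form an orthonormal basis. For $t\neq t'$, summing
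first over $y_{n+1},\dots,y_{2n}$ gives
$|\langle u_{j'}|u_j\rangle|\leq(\gcd(t-t',k)/k)^n$. Hence
\begin{equation}
|\langle u_{j'}|u_j\rangle|\leq e^{-L}\quad(j\neq j'),\qquad L:=n\ln q,
\label{eq:overlap}
\end{equation}
where $q$ is the smallest prime factor of $k$. The $\psi_j$ form an orthonormal
basis of $\mathcal K:=\operatorname{span}\{\ket m\ket y\ket m\}$. Their
marginals on $A:=A_0A_1$ are $\alpha_j:=\pi_{A_0}\otimes\proj{u_j}$, where
$\pi$ denotes a maximally mixed state. Since $\sum_j\alpha_j=I_A$, the channel
that measures $j$ and prepares $\alpha_j$ is unital. It therefore decreases
neither entropy nor conditional entropy.

Let $B_1$ have an orthonormal basis consisting of $\ket*$ and the $\ket j$, and
put $B:=B_0B_1$. Both $d_A$ and $d_B$ are at most $k^{2n+3}$. Define an
isometry $W$ from $\mathcal K\otimes\mathbb C^2$ to $AB$ by
\begin{equation}
W\ket{\psi_j}\ket0=\ket{\psi_j}\ket*,\qquad
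W\ket{\psi_j}\ket1=\ket{\psi_j}\ket j,
\end{equation}
and for a qubit state $\beta$ set
\begin{equation}
\rho[\beta]:=W(\pi_{\mathcal K}\otimes\beta)W^\dagger.
\end{equation}
This is a mixture of products of a $\psi_j$ with a state of $B_1$, so its
Schmidt number is at most $k$. The map $\beta\mapsto\rho[\beta]$ is affine and
preserves trace distance. For $\eta\in[0,1]$ let
$\ket{b_\eta}:=\sqrt{1-\eta}\ket0+\sqrt\eta\ket1$ and
$\rho^\eta:=\rho[\proj{b_\eta}]$. The state $\rho^0$ is diagonal in a product
basis, and $\frac12\Vert\rho^\eta-\rho^0\Vert_1=\sqrt\eta$. The unit vectors in
the support of $\rho^\eta$ are $W\ket\phi\ket{b_\eta}$ with
$\phi\in\mathcal K$, and their marginals on $A$ are
\begin{equation}
\tau(\phi,\eta)=(1-\eta)\phi_A+\eta\sum_jp_j\alpha_j,\qquad
p_j:=|\langle\psi_j|\phi\rangle|^2.\label{eq:tau}
\end{equation}

\begin{lemma}
\label{lem:sparse}For a unit vector $\phi\in\mathcal K$, let $w$ be the sum of
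those $p_j$ that are less than $e^{-L/2}$, and let $r:=1-\sum_jp_j^2$. Then
\begin{equation}
H(\phi_A)\geq\left(1-6w-12e^{-L}r\right)\ln k.
\end{equation}
\end{lemma}

\begin{proof}
The Schmidt coefficients of $\phi$ are
\begin{equation}
a_m=k^{-1/2}\Big\Vert\sum_{j=(t,x)}\langle\psi_j|\phi\rangle\,
\zeta^{tm}\ket{u_j}\Big\Vert,\qquad\sum_ma_m^2=1.\label{eq:schmidt}
\end{equation}
Let $\Delta$ be the Euclidean distance from $a$ to the line of constant
vectors, so that $\Delta^2=1-(\sum_ma_m)^2/k$. The logarithmic Sobolev
inequality for the complete graph \cite[Theorem~A.1]{DSC}, which was applied to
$E_F$ in \cite{HS26b}, states that $\ln k-H(\phi_A)\leq K_k\Delta^2$. Here
$K_2=2$ and $K_k=\frac k{k-2}\ln(k-1)$ for $k>2$. As $K_k\leq3\ln k$, it
suffices to show that $\Delta^2\leq2w+4e^{-L}r$. This is clear if $w>1/2$, so
assume $w\leq1/2$.

Define $a'$ by restricting the sum in \eqref{eq:schmidt} to
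$T:=\{j:p_j\geq e^{-L/2}\}$. The omitted part of $\phi$ has norm $\sqrt w$, so
$\Vert a-a'\Vert\leq\sqrt w$. By \eqref{eq:overlap}, Cauchy--Schwarz, and
$|T|\leq e^{L/2}$,
\begin{equation}
\left|k(a'_m)^2-(1-w)\right|\leq e^{-L}\sum_{j\neq j'\in T}\sqrt{p_jp_{j'}}
\leq e^{-L/2}\sqrt r.
\end{equation}
Thus the squared distance from $a'$ to the vector with all entries
$\sqrt{(1-w)/k}$ is at most $e^{-L}r/(1-w)\leq2e^{-L}r$. The triangle
inequality finishes the proof.
\end{proof}

\bigskip

The next lemma is a twirling argument of the kind developed in \cite{VW01}.

\begin{lemma}
\label{lem:twirl}If a unit vector $v\in\mathcal K\otimes\mathbb C^2$ has qubit
marginal $\beta$, then $E_F(\rho[\beta])\leq H(A)_{Wv}$. In particular,
$E_F(\rho^\eta)=\min_\phi H(\tau(\phi,\eta))$.
\end{lemma}

\begin{proof}
Let $G$ be the finite group of local unitaries on $AB_0$ generated by the
phases and shifts
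\begin{align}
\ket{m,y}_A&\mapsto\zeta^{t(m+Q(y))+x\cdot y}\ket{m,y}_A,\\
\ket{m,y}_A\ket{m'}_{B_0}&\mapsto\ket{m+m_0,y+y_0}_A\ket{m'+m_0}_{B_0}.
\end{align}
It acts irreducibly on $\mathcal K$, because the phases separate the points
$(m,y)$ and the shifts permute them transitively. Since $Q(y-y_0)-Q(y)$ is
affine in $y$, each $g\in G$ permutes the $\psi_j$ up to phases. Let $P_g$
apply the same permutation to the vectors $\ket j_{B_1}$ and fix $\ket*$. Then
$W(g\otimes I)=(g\otimes P_g)W$, so all the vectors $W(g\otimes I)v$ are
equally entangled. By Schur's lemma their uniform mixture is $\rho[\beta]$.
The last claim follows because every vector in a decomposition of $\rho^\eta$
lies in its support.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We begin with the lower bound. The plan is to tune $\eta$ so that an optimal
decomposition of $\rho^\eta$ puts constant weight on both large and small
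values of $p_j$. We then strengthen the record on the former and weaken it on
the latter. This changes the entanglement at first order, but the state only at
second order.

Suppose first that $k$ is prime, so that $L=n\ln k$, and let
$\eta\in[\frac1{9n},\frac{20}n]$. Below, $o(1)$ denotes a quantity that tends
to zero as $n\to\infty$, uniformly in all other parameters, and we take
$n\geq n_0$ for a large universal $n_0$. Call $\phi$ optimal at $\eta$ if it
minimizes $H(\tau(\phi,\eta))$. For such $\phi$, Lemma~\ref{lem:twirl},
concavity, unitality, and Lemma~\ref{lem:sparse} give
\begin{align}
\ln k\geq E_F(\rho^\eta)&\geq(1-\eta)H(\phi_A)+\eta H(p)\label{eq:key1}\\
&\geq(1-6w-o(1))\ln k+\eta H(p).\label{eq:key2}
\end{align}
At $\eta=20/n$, \eqref{eq:key1} shows that every optimal $\phi$ has
$H(p)\leq L/20$. At $\eta=1/(9n)$, inserting a product vector in
\eqref{eq:tau} shows that
\begin{equation}
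E_F(\rho^\eta)\leq h(\eta)+\eta\ln N\leq(1/3+o(1))\ln k.
\end{equation}
By \eqref{eq:key2}, every optimal $\phi$ there has $w\geq1/10$, and hence
$H(p)\geq wL/2\geq L/20$.

Consider the set of $\eta$ at which some optimal vector has $H(p)\geq L/20$,
and the set at which some optimal vector has $H(p)\leq L/20$. Both are
nonempty, both are closed by compactness, and they cover the interval. So they
have a common point, which we fix as $\eta$. We can then draw $\phi$ at random
from two (possibly equal) optimal vectors so that the mean of $H(p)$ is exactly
$L/20$. Given $\phi$, draw $j$ according to $p$. With $\tau=\tau(\phi,\eta)$,
define the nonnegative random variables
\begin{equation}
\ell:=-\ln p_j,\qquad\lambda:=-\Tr[\alpha_j\ln\tau].
\end{equation}
Then $\mathbb E[\ell]=L/20$, and $\bar w:=\Pr[\ell>L/2]$ is the mean of $w$.
Averaging \eqref{eq:key2} and using $\eta L/20\geq(\ln k)/180$, we get
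$\bar w\geq1/1080-o(1)\geq1/1100$. The variable
$z:=\bar w-\mathbf 1[\ell>L/2]$ therefore satisfies
\begin{equation}
\mathbb E[z]=0,\qquad|z|\leq1,\qquad
\mathbb E[z\ell]\leq\bar w\left(\frac L{20}-\frac L2\right)\leq-\frac L{2500}.
\end{equation}

We next pass from $\ell$ to $\lambda$. From $\tau\geq\eta p_j\alpha_j$ and
operator monotonicity of the logarithm, the variable
$Y:=\ell+\ln(k/\eta)-\lambda$ is nonnegative. Klein's inequality and unitality
show that, given $\phi$, the mean of $\lambda$ is at least
$H(\sum_jp_j\alpha_j)\geq H(p)$. Hence $\mathbb E[Y]\leq\ln(k/\eta)=o(1)L$, and
\begin{equation}
\mathbb E[z\lambda]=\mathbb E[z\ell]-\mathbb E[zY]\leq-\frac L{3000},
\qquad\mathbb E[\lambda]\leq\frac L{10}.\label{eq:cov}
\end{equation}

For $0<s\leq1/300$ and each of the two choices of $\phi$, define the
unnormalized vector
\begin{equation}
\ket v:=\sqrt{1-\eta}\,\ket\phi\ket0+\sqrt\eta\sum_{j:p_j>0}
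(1+sz_j)\langle\psi_j|\phi\rangle\ket{\psi_j}\ket1,
\end{equation}
where $z_j$ is the value of $z$ at $(\phi,j)$. Because $\mathbb E[z]=0$, the
mean qubit marginal of $v$ is $\proj{b_\eta}+\nu\proj1$, with
$\nu=\eta s^2\mathbb E[z^2]$. Let $\beta$ be this operator divided by $1+\nu$.
Then
\begin{equation}
\tfrac12\Vert\rho[\beta]-\rho^\eta\Vert_1\leq\nu\leq\eta s^2.
\end{equation}
The marginal of $Wv$ on $A$ is
$\tau'=\tau+\eta\sum_jp_j(2sz_j+s^2z_j^2)\alpha_j$. Its support lies in that of
$\tau$, and Klein's inequality gives
$\Tr[\tau']\,H(\tau'/\Tr[\tau'])\leq-\Tr[\tau'\ln\tau]$. By convexity of $E_F$,
Lemma~\ref{lem:twirl}, and \eqref{eq:cov},
\begin{align}
(1+\nu)E_F(\rho[\beta])&\leq
E_F(\rho^\eta)+2\eta s\,\mathbb E[z\lambda]+\eta s^2\,\mathbb E[z^2\lambda]\\
&\leq E_F(\rho^\eta)-\eta Ls/3000.
\end{align}
Choose $s=\min\{1/300,\sqrt{\varepsilon/\eta}\}$ and recall that
$\eta\geq1/(9n)$. The two states are then within trace distance $\varepsilon$,
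have local dimensions at most $k^{3n}$, and satisfy
\begin{equation}
E_F(\rho^\eta)-E_F(\rho[\beta])\geq
10^{-7}\min\{1,\sqrt{\varepsilon n}\}\ln k.\label{eq:prime}
\end{equation}

Now let $2\leq k\leq d$ be arbitrary. If $d\geq2^{3n_0}$, let $k'$ be the
largest prime not exceeding $\min\{k,d^{1/(3n_0)}\}$, and let
$n=\lfloor\ln d/(3\ln k')\rfloor\geq n_0$. Then $n\ln k'\geq(\ln d)/6$, and
Bertrand's postulate gives $\ln k'\geq(\ln k)/(6n_0)$. So \eqref{eq:prime} for
$k'$ yields the lower bound. If $d<2^{3n_0}$, then $R$ is at most a universal
constant times $\sqrt\varepsilon$. In this case we use
\cite[Eq.~(18)]{HS26a}, which gives two-qubit states within trace distance $t$
whose values of $E_F$ differ by $a\sqrt t+O(t)$ as $t\to0$, with $a>0$.
Together with monotonicity of $\omega$ in $\varepsilon$, this completes the
lower bound.

For the upper bound we transport an optimal decomposition as in
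\cite{N00,Win16}. We control the change by a second moment of the logarithm of
the marginal, an idea also used in \cite{LKAT,BM26}. Since $\omega\leq\ln k$,
we may assume $\varepsilon\ln d\leq\ln k$, so that
$R=\sqrt{\varepsilon\ln k\ln d}$. We may also assume $d_A\leq d$.

Let $\sigma_{AB}=\sum_x\proj{\phi_x}$ be an optimal decomposition into
unnormalized vectors, padded with zero vectors if needed. By Uhlmann's theorem
and the Fuchs--van de Graaf inequality, there are vectors $\xi_x$ with
\begin{equation}
\rho_{AB}=\sum_x\proj{\phi_x+\xi_x},\qquad
\sum_x\Vert\xi_x\Vert^2\leq2\varepsilon.
\end{equation}
Let $\tau_x$ be the normalized marginal of $\phi_x$ on $A$ (any state if
$\phi_x=0$), and define $\Gamma_x:=\min\{-\ln\tau_x,\ln(d/\varepsilon)\}$ by
functional calculus. As $\Tr[e^{-\Gamma_x}]\leq1+\varepsilon$, every state
$\theta$ on $A$ obeys $H(\theta)\leq\Tr[\theta\Gamma_x]+\varepsilon$. Moreover,
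\begin{equation}
\Tr[\tau_x\Gamma_x]\leq H(\tau_x),\qquad
\Tr[\tau_x\Gamma_x^2]\leq2H(\tau_x)\ln d+16/e^2.
\end{equation}
For the second inequality, an eigenvalue $\mu\geq d^{-2}$ has
$-\ln\mu\leq2\ln d$, while any other has
$\mu\ln^2\mu\leq16\sqrt\mu/e^2\leq16/(e^2d)$. Since $E_F(\sigma_{AB})\leq\ln k$
and $16/e^2\leq5\ln^22$, we obtain
$\sum_x\Vert\Gamma_x\phi_x\Vert^2\leq7\ln k\ln d$. Cauchy--Schwarz now gives
\begin{align}
E_F(\rho_{AB})&\leq\sum_x\langle\phi_x+\xi_x|\Gamma_x|\phi_x+\xi_x\rangle
+\varepsilon\\
&\leq E_F(\sigma_{AB})+2\sqrt{14}\,R+2\varepsilon\ln d
+\varepsilon(1-2\ln\varepsilon).
\end{align}
The last three terms are at most $8R$, $2R$, and $2\sqrt\varepsilon\leq3R$,
respectively. Exchanging the two states finishes the proof.
\end{proof}

\bigskip

No attempt was made to optimize these constants. When the dimension is
unrestricted, however, the answer is exact, and it extends to the entanglement
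cost $E_C$ and the squashed entanglement $\Esq$. Recall from \cite{CW04} that
$\Esq(\rho_{AB})$ is the infimum of $\frac12I(A;B|E)$ over extensions
$\rho_{ABE}$, and that $\Esq\leq E_C\leq E_F$. All three vanish on separable
states.

\begin{proposition}
\label{prop:max}For every integer $k\geq2$, $\varepsilon\in(0,1]$, and
$\gamma>0$, there is a finite-dimensional state $\rho$ of Schmidt number $k$,
at trace distance $\varepsilon$ from a state diagonal in a product basis, such
that
\begin{equation}
\ln k-\gamma\leq\Esq(\rho)\leq E_C(\rho)\leq E_F(\rho)=\ln k.
\end{equation}
\end{proposition}

\begin{proof}
We show that if $\eta L\geq48\ln k$, then $E_F(\rho^\eta)=\ln k$ and
\begin{equation}
\Esq(\rho^\eta)\geq(1-2\delta)\ln k-g(\delta),\qquad
\delta:=4\sqrt{\frac{\ln k}{\eta L}}+e^{-L/2}<1,\label{eq:sq}
\end{equation}
where $g(\delta):=(1+\delta)h(\delta/(1+\delta))$. The proposition follows by
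taking $\eta=\varepsilon^2$ and $n$ large. Note that the assumption implies
$L>33$.

For a unit vector $\phi\in\mathcal K$ let $\theta:=\sum_jp_j\proj{u_j}$. By
Jensen's inequality and \eqref{eq:overlap},
\begin{equation}
H(\theta)\geq-\sum_jp_j\ln\langle u_j|\theta|u_j\rangle
\geq-\sum_jp_j\ln\left(p_j+e^{-2L}(1-p_j)\right).
\end{equation}
Every term on the right is nonnegative. Keeping those with $p_j<e^{-L/2}$ gives
$H(\theta)\geq w(L/2-\ln2)\geq wL/4$, and using $-\ln\mu\geq1-\mu$ gives
$H(\theta)\geq r/2$. Lemma~\ref{lem:sparse} then yields
\begin{equation}
\ln k-H(\phi_A)\leq24\left(L^{-1}+e^{-L}\right)H(\theta)\ln k
\leq\eta H(\theta).
\end{equation}
By \eqref{eq:tau} and concavity,
\begin{equation}
H(\tau(\phi,\eta))\geq(1-\eta)H(\phi_A)+\eta(\ln k+H(\theta))\geq\ln k.
\end{equation}
Hence $E_F(\rho^\eta)=\ln k$, and the Schmidt number is exactly $k$.

To prove \eqref{eq:sq}, take any extension of $\rho^\eta$ to a system $E$ and
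purify it by $E'$. The purification has the form $W\ket\phi\ket{b_\eta}$, where
now $\ket\phi=\sum_j\ket{\psi_j}\ket{f_j}_{EE'}$. Put
\begin{equation}
\kappa_{JEE'}:=\sum_j\proj j_J\otimes\proj{f_j},\qquad
S:=H(J|E)_\kappa+H(J|E')_\kappa,
\end{equation}
and $\kappa_E^j:=\Tr_{E'}\proj{f_j}$. The marginal of the purification on $AE$
is $(1-\eta)\phi_{AE}+\eta\sum_j\alpha_j\otimes\kappa_E^j$. In the second state
of this mixture, $H(A|E)$ is at least $H(J|E)_\kappa$ by unitality, and at
least $\ln k$ by concavity. The same holds with $E'$ in place of $E$.

For the purification we have $I(A;B|E)=H(A|E)+H(A|E')$. Likewise,
\begin{equation}
H(A|E)_\phi+H(A|E')_\phi=I(A;B_0|E)_\phi=H(B_0|E)_\phi+H(B_0|E')_\phi.
\end{equation}
Concavity of conditional entropy therefore gives
\begin{equation}
I(A;B|E)\geq(1-\eta)\left[H(B_0|E)_\phi+H(B_0|E')_\phi\right]
+\eta\max\{S,2\ln k\}.\label{eq:cmi}
\end{equation}
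The bracket is nonnegative, so we are done unless $S\leq2(\ln k)/\eta$, which
we now assume. Informally, $E$ and $E'$ can then each confine $j$ to a short
list. We show that this forces each of them to be almost independent of $B_0$.

Restrict $E$ and $E'$ to the supports of their marginals. Let
$\Lambda:=e^{L/2}$ and
\begin{equation}
M_j:=\frac2L\left[\ln\left(\kappa_E+(\Lambda-1)\kappa_E^j\right)
-\ln\kappa_E\right].
\end{equation}
(A similar difference of logarithms is used in \cite{BCKLZ}.) The argument of
the first logarithm lies between $\kappa_E$ and $\Lambda\kappa_E$, and it
dominates $\Lambda\kappa_E^j$. Operator monotonicity thus gives
\begin{equation}
0\leq M_j\leq I,\qquad
\sum_j\Tr[\kappa_E^jM_j]\geq1-\frac2LH(J|E)_\kappa.\label{eq:list}
\end{equation}
Operator concavity, applied to the uniform average over $j$, gives
\begin{equation}
\sum_jM_j^2\leq\sum_jM_j\leq\frac{2N}L\ln\left(1+\frac{\Lambda-1}N\right)I
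\leq\Lambda I.\label{eq:size}
\end{equation}
Define $M_j'$ on $E'$ in the same way. Let
$\ket{\tilde f_j}:=(M_j\otimes M_j')\ket{f_j}$ and
$\ket{\tilde\phi}:=\sum_j\ket{\psi_j}\ket{\tilde f_j}$. From \eqref{eq:list}
and $(I-M_j\otimes M_j')^2\leq(I-M_j)+(I-M_j')$ we get
\begin{equation}
\big\Vert\ket\phi-\ket{\tilde\phi}\big\Vert^2\leq\frac{2S}L
\leq\frac{4\ln k}{\eta L}.\label{eq:close}
\end{equation}

Tracing out $AE'$ gives
$\tilde\phi_{B_0E}=\frac1k\sum_m\proj m\otimes(Z+X_m)$, where
$Z:=\sum_j\Tr_{E'}\proj{\tilde f_j}$ and
\begin{equation}
X_m:=\sum_{j\neq j'}\zeta^{(t-t')m}\langle u_{j'}|u_j\rangle
\Tr_{E'}|\tilde f_j\rangle\langle\tilde f_{j'}|.
\end{equation}
We bound $X_m$ by playing the two lists against each other, in the spirit of
the monogamy game of \cite{TFKW}. For every unitary $U$ on $E$,
\begin{align}
|\Tr[UX_m]|&\leq e^{-L}\sum_{j,j'}
\left|\langle f_{j'}|(M_{j'}UM_j)\otimes(M'_{j'}M'_j)|f_j\rangle\right|\\
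&\leq e^{-L}\sum_{j,j'}\Vert M_jU^\dagger M_{j'}f_{j'}\Vert\,
\Vert M'_{j'}M'_jf_j\Vert\leq e^{-L}\Lambda.
\end{align}
The last step is Cauchy--Schwarz, with \eqref{eq:size} applied to the sum over
$j$ in the first factor and to the sum over $j'$ in the second. Hence
$\Vert X_m\Vert_1\leq e^{-L/2}$.

Together with \eqref{eq:close}, this gives
$\Vert\phi_{B_0E}-\pi_{B_0}\otimes Z\Vert_1\leq\delta$. Tracing out $B_0$ gives
$\Vert\phi_E-Z\Vert_1\leq\delta$, and so
$\frac12\Vert\phi_{B_0E}-\pi_{B_0}\otimes\phi_E\Vert_1\leq\delta$. By
\cite[Lemma~2]{Win16}, $H(B_0|E)$ changes by at most $2\delta\ln k+g(\delta)$
within trace distance $\delta$. Thus
$H(B_0|E)_\phi\geq(1-2\delta)\ln k-g(\delta)$. The same bound holds for $E'$ by
symmetry, and \eqref{eq:cmi} now implies \eqref{eq:sq}.
\end{proof}

\bigskip

For $k=2$, this is a state that can be prepared from one ebit, costs almost a
full ebit per copy even asymptotically, and yet is as close as we like to a
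classical state.

For prime $k$, the construction uses dimensions whose logarithm is of order
$\varepsilon^{-2}\ln k$. If the second state need not be classical, an almost
maximal jump in all three measures occurs already at order
$\varepsilon^{-1}\ln k$. For $E_F$, Proposition~\ref{prop:main} shows that this
order is necessary.

\begin{corollary}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following
property. For every prime $k$ and $\varepsilon\in(0,1]$, there are states
$\rho$ and $\sigma$ within trace distance $\varepsilon$, with Schmidt numbers at
most $k$ and local dimensions at most $k^{C_\gamma/\varepsilon}$, such that
\begin{equation}
\Esq(\rho)\geq(1-\gamma)\ln k,\qquad E_F(\sigma)\leq\gamma\ln k.
\end{equation}
\end{corollary}

\begin{proof}
Let $a=\gamma/2$, $\eta=a^2\varepsilon$, and $n=\lceil C/\eta\rceil$ with
$C\geq48$. Then \eqref{eq:sq} holds with $\delta\leq4/\sqrt C+2^{-C/2}$, so
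$\rho:=\rho^\eta$ is as required once $C$ is large in terms of $\gamma$. With
$\ket{b'}:=\sqrt{a(1-\eta)}\ket0+\sqrt{\eta/a}\ket1$, we have
\begin{equation}
\proj{b_\eta}+(\eta/a-\eta)\proj1=(1-a)(1-\eta)\proj0+\proj{b'}.
\end{equation}
Let $\beta$ be this operator divided by its trace, which is at least one, and
let $\sigma:=\rho[\beta]$. The left side shows that the trace distance is at
most $\eta/a\leq\varepsilon$. Since $\rho^0$ is separable, the right side and
convexity show that $E_F(\sigma)\leq\Vert b'\Vert^2\ln k\leq\gamma\ln k$.
\end{proof}

\bigskip

We close with two questions. First, does Proposition~\ref{prop:main} hold, with
other constants, for $E_C$ or $\Esq$? For these measures the results above
leave open the regime in which $\varepsilon\ln d$ is much smaller than $\ln k$.
Second, Proposition~\ref{prop:max} shows that when $A$ and $B$ are both
infinite-dimensional, $E_F$ is not uniformly continuous on the states of
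Schmidt number at most two. Is it continuous there? The examples do not decide
this, because for fixed $k$ their marginals on $A$ are maximally mixed in
growing dimension, so they have no limit point.

\end{document}
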